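\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\lp}{LP}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}
\newcommand{\A}{\mathcal A}
\newcommand{\Pa}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}

\begin{document}

\title{Finding the Nearest Perfect Tensor: A $(2+\eps)$-Approximation
for Multi-way Clustering of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
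\maketitle

\begin{abstract}
Multi-way clustering partitions data using affinities assigned to
groups of $m$ points. Every partition has a perfect affinity tensor,
and the problem of finding the perfect tensor nearest to a given
tensor is known as hypergraph correlation clustering. The known
approximation ratios for this problem grow linearly with $m$. This
paper introduces the Majority Pivot Clustering (MPC) algorithm and
proves that it has ratio $2+\eps$ for every order $m\geq3$ and every
affinity tensor. For fixed $\eps$ its running time is polynomial in
the size of the tensor, uniformly in $m$. Under the Unique Games
Conjecture no constant below $2$ can be achieved for all orders. For
the squared Frobenius distance the ratio is $2+4/m+\eps$. As an
application, we bound the number of misclassified points in hybrid
linear modeling for any number of flats. The number of flats need not
be known, and no assumption on the degrees is required.
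\end{abstract}

\noindent Keywords: Multi-way clustering, perfect tensor, hypergraph
correlation clustering, approximation algorithms, hybrid linear
modeling

\section{Introduction}

The problem of \emph{multi-way clustering} is to partition $N$ objects
when affinities are given for groups of $m$ objects. It arises when
two objects alone cannot reveal whether they belong together. The
standard example is Hybrid Linear Modeling (HLM). There the clusters
lie near $d$-dimensional flats, and $m=d+2$ points are needed to test
flatness~\cite{CL}. Other examples come from image
segmentation~\cite{Kim} and from network motifs~\cite{LDPM}.

Many methods are available, including clique averaging~\cite{Agarwal},
tensor unfolding~\cite{Govindu} and nonnegative tensor
factorization~\cite{Shashua}. Guarantees for such methods are usually
proved under a planted or geometric model~\cite{GD,Ahn,Alaluusua}.
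Chen and Lerman~\cite{CL} based their analysis on a quantity that
needs no model. It is the deviation of the given tensor from the
\emph{perfect tensor} of a partition, which equals one on the tuples
inside a cluster and zero elsewhere. They showed that their spectral
algorithm succeeds if this deviation is very small, the number of
clusters is known, the clusters have comparable sizes, and the degrees
are bounded below. The goal of this paper is to determine how well the
deviation can be minimized in polynomial time when nothing is assumed.

For $m=2$ and the $\ell_1$ deviation, this is the correlation
clustering problem of Bansal et al.~\cite{BBC}. A long line of work,
including~\cite{CGW,ACN,CLN,Cao}, has brought its approximation ratio
on complete graphs below $1.5$. Much less is known for $m\geq3$. Li et
al.~\cite{LDPM} gave a constant ratio for $m=3$, Gleich et
al.~\cite{GVW} obtained $4(m-1)$, and Li et al.~\cite{LPM} obtained
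$2m$, which is the best ratio that we know of. For more general
weights the known ratio is $O(m\log N)$~\cite{Fukunaga,VWG}. The
factor $m$ appears because a tuple is cut as soon as any one of its
$m$ points is taken by another cluster.

We show that this loss can be avoided. Our algorithm, Majority Pivot
Clustering (MPC), has ratio $2+\eps$ for every $m\geq 3$
(Theorem~\ref{thm:main}). Under the Unique Games Conjecture, the best
possible ratio tends to $2$ as $m\to\infty$ (Theorem~\ref{thm:hard}).
The same limit holds for the squared Frobenius deviation used
in~\cite{CL}. We do not determine the best ratio for each individual
$m$, and the algorithm is of theoretical interest only.

The algorithm has two steps. It first solves, approximately, a linear
program with one variable for every subset of the data. For graphs
this is the cluster LP of Cao et al.~\cite{Cao,Cao2}. It then chooses
a pivot, takes a cluster of the fractional solution containing the
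pivot, and keeps only the points that share more than half of their
weight with the pivot. Pivoting is due to Ailon et al.~\cite{ACN},
its greedy form to van Zuylen and Williamson~\cite{vZW}, and
correlated sampling around a pivot to Cohen-Addad et al.~\cite{CLN}.
Majority thresholds, and the connection with vertex cover, are known
for the different problem in which each hyperedge carries a prescribed
cluster label~\cite{AVB,Veldt}. There are two new ingredients. The
first is an inequality on $m+1$ points, which shows that sampling and
thresholding together lose only a factor of $2$
(Lemma~\ref{lem:key}). The second is a method for solving the linear
program whose accuracy does not deteriorate with $m$. It applies
Govindu's unfolding~\cite{Govindu} near each candidate cluster.

Section~\ref{sec:background} formulates the problem and its
relaxation, and Section~\ref{sec:alg} presents the algorithm.
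Section~\ref{sec:analysis} analyzes it for a general affinity tensor
and shows that the constant $2$ is optimal. Section~\ref{sec:hlm}
derives consequences for the recovery of underlying clusters, in
particular for HLM. Section~\ref{sec:conclusion} lists open questions.
All proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Notation and Basic Definitions}

We fix integers $N\geq m\geq3$ and let $V=\{1,\dots,N\}$. A
\emph{tuple} is an $m$-element subset of $V$, and the letter $S$
always denotes a tuple. An \emph{affinity tensor} $\A$ assigns a
rational number $\A(S)\in[0,1]$ to every tuple. Equivalently, it is a
super-symmetric array with $N^m$ entries which vanishes on repeated
indices. We write $\one_C$ for the indicator vector of $C\subseteq V$,
and $q(C)=\sum_{v\in C}q_v$ for $\mathbf q\in\mathbb R^V$. The
transpose of a matrix $\mathbf E$ is $\mathbf E'$. Logarithms are
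natural, $0<\eps\leq1$, and the constants in $O(\cdot)$ are absolute.

\subsection{The Problem of the Nearest Perfect Tensor}

\begin{definition}
The \emph{perfect tensor} $\A_\Pa$ of a partition $\Pa$ of $V$ equals
$1$ on the tuples contained in a part of $\Pa$, and $0$ on all other
tuples. For $p\in\{1,2\}$ let
\[
\cost_p(\Pa):=\sum_S|\A(S)-\A_\Pa(S)|^p,\qquad
\opt_p:=\min_\Pa\cost_p(\Pa).
\]
\end{definition}

\begin{problem}\label{prob}
Given $\A$ and $p$, find a partition that minimizes $\cost_p$. The
number and the sizes of its parts are unrestricted.
\end{problem}

For $p=1$ this is hypergraph correlation clustering with probability
weights~\cite{GVW,LPM}. For $p=2$ we have
$m!\,\cost_2(\Pa)=\normF{\A-\A_\Pa}^2$, which is the deviation studied
in~\cite{CL}. The two costs agree for tensors with values in
$\{0,1\}$.

The \emph{gain} of a set $C\subseteq V$ is
$g(C):=\sum_{S\subseteq C}(2\A(S)-1)$. For both values of $p$,
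\begin{equation}\label{eq:gain}
\cost_p(\Pa)=\sum_S\A(S)^p-\sum_{C\in\Pa}g(C).
\end{equation}
The two costs thus have the same minimizers. We fix one of them,
$\Pa^*$, for the analysis. We divide its cost among its parts by
setting
\begin{equation}\label{eq:f}
f(C):=\sum_{S\subseteq C}(1-\A(S))^2
+\sum_{S\not\subseteq C}\frac{|S\cap C|}{m}\,\A(S)^2 .
\end{equation}
Then $\sum_{C\in\Pa^*}f(C)=\opt_2\leq\opt_1$.

\subsection{Fractional Partitions}

\begin{definition}
A \emph{fractional partition} is a family $z=(z_C)_{C\subseteq V}$ of
nonnegative weights with $\sum_{C\ni v}z_C=1$ for all $v\in V$. For a
nonempty set $I$ we let $x(I):=\sum_{C\supseteq I}z_C$, and we write
$x_{uv}:=x(\{u,v\})$. The value of $z$ is
\[
\lp_p(z):=\sum_S\ell(S),\qquad
\ell(S):=\A(S)^p\,(1-x(S))+(1-\A(S))^p\,x(S).
\]
\end{definition}

As in equation~\eqref{eq:gain},
\begin{equation}\label{eq:lpgain}
\lp_p(z)=\sum_S\A(S)^p-\sum_Cz_C\,g(C),
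\end{equation}
so minimizing $\lp_p$ is a relaxation of Problem~\ref{prob}.

\section{Majority Pivot Clustering}\label{sec:alg}

Let $z$ be a fractional partition. We call two distinct points $u,v$
\emph{neighbors} if $x_{uv}>1/2$. For a pivot $u$ and a set $C\ni u$
we define
\[
Y(u,C):=\{u\}\cup\{v\in C:\ v\text{ is a neighbor of }u\}.
\]
Suppose that $R$ is the set of points not yet clustered. Making
$Y\subseteq R$ a cluster decides the cost of every tuple $S\subseteq R$
that meets $Y$. We compare this cost with $\rho_p\,\ell(S)$, where
\[
\rho_1:=2,\qquad \rho_2:=2+4/m.
\]
That is, we define the \emph{excess} of $Y$ by
\begin{equation}\label{eq:excess}
\ex_R(Y):=\sum_{S\subseteq R,\ S\cap Y\neq\emptyset}
\Big(\big|\A(S)-\one[S\subseteq Y]\big|^p-\rho_p\,\ell(S)\Big).
\end{equation}

\begin{algorithm}
\caption{Majority Pivot Clustering (MPC)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Affinity tensor $\A$, exponent $p\in\{1,2\}$, accuracy $\eps$.
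\ENSURE A partition $\widehat\Pa$ of $V$.
\STATE \label{st:zero} Form the connected components of the hypergraph
$\{S:\A(S)=1\}$. If this partition has cost zero, return it.
\STATE \label{st:lp} Compute a fractional partition $z$ by
Theorem~\ref{thm:lp}, with accuracy $\eps/8$. Set $R:=V$.
\STATE \label{st:pick} Among the sets $Y(u,C)\cap R$ with
$u\in C\cap R$ and $z_C>0$, choose a set $Y$ of least excess.
\STATE \label{st:rec} Make $Y$ a part of $\widehat\Pa$ and remove it
from $R$. If $R\neq\emptyset$, go to Step~\ref{st:pick}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The basic rounding of~\cite{Cao} repeatedly samples a set $C$ with
probability proportional to $z_C$ and clusters all of its remaining
points. This can lose a factor of $m$ on a tuple. Indeed, suppose that
$x(S)=1-\delta$ and that each point of $S$ has weight $\delta$ on a
set containing no other point of $S$. Then $S$ is cut with probability
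$m\delta/(1-\delta+m\delta)$. The threshold in $Y(u,C)$ prevents such
small weights from taking points away. The set $C$ is still needed,
since a tuple of pairwise neighbors may have $x(S)=0$.
\end{remark}

\section{Analysis of MPC with a General Affinity Tensor}
\label{sec:analysis}

We first analyze the rounding in Steps~\ref{st:pick} and~\ref{st:rec},
and then the computation in Step~\ref{st:lp}. We combine the two to
obtain the main result, and finally give the matching lower bound.

\subsection{Rounding a Fractional Partition}

Fix a fractional partition $z$ and a set $T$ of $m+1$ points. For
$u\in T$, draw a set $C\ni u$ with probability $z_C$. Let $t_u$ be the
probability that $Y(u,C)$ meets the tuple $T\setminus\{u\}$, and let
$i_u$ be the probability that it contains this tuple. Define
\begin{equation}\label{eq:beta}
a_u:=x(T\setminus\{u\}),\qquad
\beta_u^+:=t_u(2a_u-1)-i_u,\qquad
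\beta_u^-:=i_u-2t_ua_u .
\end{equation}
When $p=1$, the expected contribution of $T\setminus\{u\}$ to the
excess is $\beta_u^+$ if its affinity is $1$, and $\beta_u^-$ if its
affinity is $0$. A single contribution can be positive. The following
lemma (proved in Appendix~\ref{prf:key}) shows that the other pivots
in $T$ always compensate for it, whatever the affinities are.

\begin{lemma}\label{lem:key}
We have $\beta_u^-\leq0$ for all $u\in T$, and
\begin{align}
\sum_{u\in T}\max(\beta_u^+,\beta_u^-)&\leq0,\label{eq:key1}\\
\sum_{u\in T}\max(\beta_u^+,0)&\leq
\frac8m\sum_{v\in T}t_v\,a_v(1-a_v).\label{eq:key2}
\end{align}
\end{lemma}

Summing over $T$ gives the rounding theorem (see
Appendix~\ref{prf:round}).

\begin{theorem}\label{thm:round}
For every affinity tensor and every fractional partition $z$,
Steps~\ref{st:pick} and~\ref{st:rec} of Algorithm~\ref{alg} produce a
partition with $\cost_p(\widehat\Pa)\leq\rho_p\,\lp_p(z)$.
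\end{theorem}

\subsection{Computing a Fractional Partition}

The relaxation has $2^N$ variables, so we work with its dual. Given
prices $\mathbf q\geq0$, we must then find a set whose gain exceeds
its price. We can afford to overlook a part $C\in\Pa^*$ only when
$g(C)-q(C)\leq\eps f(C)$. Small parts can be found by enumeration, and
$g(C)\leq\binom{|C|}m$. Hence only the following parts need attention.

\begin{definition}
A part $C\in\Pa^*$ with $n$ points is \emph{relevant} if $n\geq2m$ and
$f(C)\leq\eps^{-1}\binom nm$.
\end{definition}

We locate the relevant parts in two stages (see
Appendices~\ref{prf:coarse} and~\ref{prf:tight}). Counting the tuples
through pairs of points gives supersets of size proportional to $n$.
This is too coarse, because $C$ may contain an exponentially small
fraction of the tuples of such a set. Sampling inside it leaves a
number of extra points proportional to $n/m$.

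\begin{lemma}\label{lem:coarse}
Let $\Lambda:=5000/\eps$. In $N^{O(m)}$ operations one can list pairs
$(n,B_0)$ with $|B_0|\leq240\Lambda^2n$ such that every relevant part
$C$ has $|C|=n$ and $C\subseteq B_0$ for some listed pair.
\end{lemma}

\begin{lemma}\label{lem:tight}
Let $\kappa:=1152\exp(1152/\eps)$. A randomized procedure with
$N^{O(m\log(2/\eps))}$ operations lists pairs $(n,B)$ such that, with
probability at least $1-e^{-N}$, every relevant part $C$ has a listed
pair with $|C|=n$, $C\subseteq B$ and
\begin{equation}\label{eq:tight}
h\binom{|B|}{m-1}\leq\kappa f(C),\qquad hm\leq\kappa n,
\qquad\text{where }h:=|B|-n .
\end{equation}
\end{lemma}

It remains to decide which $h$ points of $B$ to discard. We unfold the
tensor inside $B$ into a matrix $\mathbf E$. The top eigenvectors of
$\mathbf E\mathbf E'$ give a short list of approximations to the
gradient of the gain, and this suffices for the following result
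(proved in Appendix~\ref{prf:sep}). From now on, a procedure is called
\emph{efficient} if its running time is at most
\begin{equation}\label{eq:time}
2^{c(\eps)m}\,N^{O(m\log(2/\eps))}
\end{equation}
times a fixed polynomial in the length of its input, where $c(\eps)$
depends only on $\eps$. For fixed $\eps$ this is a polynomial in $N^m$
and in the bit length of the entries, with degree independent of $m$.

\begin{proposition}\label{prop:sep}
Suppose that we have a list with the property of
Lemma~\ref{lem:tight}. There is an efficient deterministic procedure
which, given a rational vector $\mathbf q\geq0$, either finds a set
$Y$ with $g(Y)>q(Y)$, or correctly reports that
$g(C)\leq q(C)+\eps f(C)$ for all $C\in\Pa^*$.
\end{proposition}

The ellipsoid method now yields the fractional partition (see
Appendix~\ref{prf:lp}).

\begin{theorem}\label{thm:lp}
Suppose that $\opt_2>0$. An efficient randomized algorithm computes,
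with probability at least $1-e^{-N}$, the nonzero weights of a
fractional partition $z$ with $\lp_p(z)\leq(1+2\eps)\opt_p$ for
$p=1,2$.
\end{theorem}

\subsection{The Main Result}

Theorems~\ref{thm:round} and~\ref{thm:lp} give the following (see
Appendix~\ref{prf:lp}).

\begin{theorem}\label{thm:main}
For every order $m\geq3$ and every affinity tensor, the MPC algorithm
is efficient, and with probability at least $1-e^{-N}$ its output
satisfies
\begin{align*}
\cost_1(\widehat\Pa)&\leq(2+\eps)\,\opt_1 &&\text{if }p=1,\\
\cost_2(\widehat\Pa)&\leq(2+4/m+\eps)\,\opt_2 &&\text{if }p=2.
\end{align*}
\end{theorem}

\subsection{On the Optimality of the Constant 2}

We use the following result of Austrin et al.~\cite{AKS}. Assume the
Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
Then for every sufficiently large fixed $m$, no randomized
polynomial-time algorithm approximates the minimum vertex cover of
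graphs of maximum degree $m$ within the factor
\begin{equation}\label{eq:aks}
2-(2+o(1))\frac{\log\log m}{\log m},
\end{equation}
where $o(1)$ is a certain quantity tending to zero as $m\to\infty$.
The next theorem is proved in Appendix~\ref{prf:hard}.

\begin{theorem}\label{thm:hard}
Under the same assumptions, for every sufficiently large fixed $m$, no
randomized polynomial-time algorithm approximates Problem~\ref{prob}
within the factor~\eqref{eq:aks}, even for tensors with values in
$\{0,1\}$. Unconditionally, for every $m\geq3$ there are such a tensor
and a fractional partition $z$ with
$\opt_p=\big(2-\frac2{m+1}\big)\lp_p(z)>0$.
\end{theorem}

\section{Probabilistic Analysis of MPC for Hybrid Linear Modeling}
\label{sec:hlm}

\subsection{The Perturbation Result}

Let $\widetilde\Pa=\{\widetilde C_1,\dots,\widetilde C_K\}$ be an
underlying partition. We match its clusters to distinct parts of
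$\widehat\Pa$ in the best possible way, and let $\err(\widehat\Pa)$ be
the number of points outside the part matched to their cluster. The
following statement holds for any affinity tensor (see
Appendix~\ref{prf:pert}).

\begin{proposition}\label{prop:pert}
Suppose that every underlying cluster has at least $n\geq m$ points
and that $\cost_1(\widetilde\Pa)\leq\frac1{32}\binom nm$. Then every
partition with $\cost_1(\widehat\Pa)\leq3\opt_1$ satisfies
\[
\err(\widehat\Pa)\leq
8\,\cost_1(\widetilde\Pa)\Big/\binom{n-1}{m-1}.
\]
\end{proposition}

\begin{remark}
Both the condition and the bound have the right order. Consider two
clusters of size $n\geq2m$. Exchanging half of their points changes at
most $4\binom nm$ entries of the perfect tensor. Moving $j\leq n/m$
points from one to the other changes
$O\big(j\binom{n-1}{m-1}\big)$ entries. With deviations of these
sizes, no method can tell the old partition from the new one.
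\end{remark}

\subsection{Application to the Polar Curvature}

We use the model of~\cite{CL}. Let $d\geq1$ and $m=d+2$, and let
$\mu_1,\dots,\mu_K$ be atomless Borel probability measures on
$\mathbb R^D$. The data consist of independent points, $N_k$ of which
are drawn from $\mu_k$. The \emph{polar curvature} $c_{\rm pol}$ of
$m$ points is their diameter times the Euclidean norm of the vector of
their polar sines. The polar sine at a vertex is $(d+1)!$ times the
volume of the simplex, divided by the product of the lengths of the
edges at that vertex. For $\sigma>0$, the constant of~\cite{CL} is
\[
\alpha:=\frac1{\sigma^2}\sum_{k=1}^K\int c_{\rm pol}^2\,\mathrm d\mu_k^m
+\max_{\substack{k_1,\dots,k_m\\ \text{not all equal}}}
\int e^{-2c_{\rm pol}/\sigma}\,
\mathrm d\mu_{k_1}\cdots\mathrm d\mu_{k_m}.
\]
Its two terms measure how far the clusters are from being flat and how
much they interact. We set $\A(S)=1$ if the points indexed by $S$ have
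$c_{\rm pol}\leq\sigma$, and $\A(S)=0$ otherwise. The next result is
proved in Appendix~\ref{prf:hlm}.

\begin{corollary}\label{cor:hlm}
Suppose that $N_k\geq\max(\eps_1N/K,(d+2)^2)$ for all $k$ and some
$\eps_1>0$, and that $\alpha\leq\frac1{800}(\eps_1/K)^{d+2}$. Then,
with probability at least $1-e^{-2N\alpha^2/(d+2)^2}-e^{-N}$, the MPC
algorithm with $p=\eps=1$ satisfies
\[
\frac{\err(\widehat\Pa)}N\leq
\frac{200\,\alpha}{d+2}\left(\frac K{\eps_1}\right)^{d+1}.
\]
\end{corollary}

\begin{remark}
The main theorem of~\cite{CL}, which concerns a simpler algorithm,
requires $K$ to be known. It is conditional on a lower bound for the
degrees, with a constant $\eps_2$, and needs
$\alpha=O\big(\eps_2^2(\eps_1/2K)^{4d+10}\big)$. A bound on the number
of misclassified points is derived there for $K=2$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that the order of an affinity tensor need not affect the
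approximation ratio for clustering it. A perfect tensor within $2+\eps$
times the least $\ell_1$ distance can be found in polynomial time for
every order, and under the Unique Games Conjecture the constant $2$
cannot be lowered. Several questions remain.

\vskip .3cm\noindent{\bf The ratio at a fixed order:} For $p=1$ the
integrality gap of the relaxation lies between $2-2/(m+1)$ and $2$. We
do not know its value, or whether the term $4/m$ is needed for $p=2$.

\vskip .3cm\noindent{\bf Affinities of several orders:} The sets
$Y(u,C)$ do not depend on $m$. For $p=1$ the proof of
Theorem~\ref{thm:round} therefore applies to any nonnegative
combination of costs of orders at least three. We have not extended
Theorem~\ref{thm:lp} to that setting.

\vskip .3cm\noindent{\bf Faster algorithms:} Our constant $c(\eps)$ is
exponential in $1/\eps$. It would be useful to have a ratio
independent of $m$ in time nearly linear in the number of nonzero
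affinities.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{prf:key}

Let $\xi:=x(T)$, and let $\delta_u$ be the total weight of the sets
$C$ with $C\cap T=T\setminus\{u\}$. Thus $a_u=\xi+\delta_u$. The sets
containing a given point have total weight one, so
\begin{equation}\label{eq:budget}
\xi+\sum_{u\in T\setminus\{w\}}\delta_u\leq1
\qquad\text{for every }w\in T.
\end{equation}
We call $v\in T$ \emph{central} if it is a neighbor of all other
points of $T$. Then $i_v=\xi$ if $v$ is central, and $i_v=0$
otherwise.

Let $v$ be central. Then $t_v$ is the total weight of the sets that
contain $v$ and another point of $T$. For any $u\in T\setminus\{v\}$,
these include the sets containing $\{u,v\}$ and the sets counted by
$\delta_u$, and these two families are disjoint. Hence
\begin{equation}\label{eq:central}
1\geq t_v\geq x_{uv}+\delta_u,\qquad\text{and so}\qquad
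t_v>1/2,\quad\delta_u<1/2 .
\end{equation}
Define $c_v:=\xi(2t_v-1)$. Since $a_v\geq\xi$, we get
\begin{equation}\label{eq:credit}
\beta_v^-\leq-c_v,\qquad 0\leq c_v\leq\xi,\qquad
c_v\geq\xi(2x_{uv}+2\delta_u-1)\geq2\xi\delta_u .
\end{equation}
If $v$ is not central, then $\beta_v^-=-2t_va_v$. Therefore
$\beta_v^-\leq0$ for all $v\in T$.

Write $M_v:=\max(\beta_v^+,\beta_v^-)$, and call $u$ \emph{bad} if
$\beta_u^+>0$. Only bad points have $M_u>0$, so we may assume that a
bad point exists. A bad point $u$ has $t_u>0$ and $a_u>1/2$. It
follows that $u$ has a neighbor in $T$, and that the points of
$T\setminus\{u\}$ are pairwise neighbors. Consequently every neighbor
of $u$ in $T$ is central, and $\delta_u<1/2$ by
equation~\eqref{eq:central}. We prove equation~\eqref{eq:key1} in two
cases.

\medskip\noindent\emph{Case 1: all points of $T$ are central.}
Let $u$ be bad. Since $t_u\leq1$ and $(1-\xi)(1-2\delta_u)\geq0$,
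\begin{equation}\label{eq:case1}
\beta_u^+\leq\xi+2\delta_u-1\leq2\xi\delta_u .
\end{equation}
Let $v\neq u$. Equation~\eqref{eq:credit} gives
$\beta_v^-\leq-c_v\leq-\beta_u^+$. If $a_v\leq1/2$, then
$\beta_v^+\leq-\xi\leq-c_v\leq-\beta_u^+$. If $a_v>1/2$, we use
$\xi+\delta_u+\delta_v\leq1$, which follows from
equation~\eqref{eq:budget}, and obtain
\[
\beta_v^+\leq\xi+2\delta_v-1\leq-(\xi+2\delta_u-1)\leq-\beta_u^+ .
\]
Thus $M_v\leq-\beta_u^+$ for every $v\neq u$. This proves
equation~\eqref{eq:key1}, and shows that $u$ is the only bad point.

\medskip\noindent\emph{Case 2: two distinct points $r,s\in T$ are not
neighbors.} Then $\xi\leq x_{rs}\leq1/2$, and $a_v\leq x_{rs}\leq1/2$
for every $v\notin\{r,s\}$. So only $r$ and $s$ can be bad, and
$i_r=i_s=0$. A central point $v$ differs from $r$ and $s$, so it has
$\beta_v^+\leq-\xi$. By equation~\eqref{eq:credit} it has
$M_v\leq-c_v$. It therefore suffices to show that
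\begin{equation}\label{eq:goal}
\sum_{u\text{ bad}}\beta_u^+\leq\sum_{v\text{ central}}c_v .
\end{equation}

Suppose first that there is exactly one bad point $u$. By the union
bound, $t_u\leq\sum_vx_{uv}$, where $v$ runs over the neighbors of $u$
in $T$. Each such $v$ is central, and equation~\eqref{eq:credit} gives
\begin{align*}
c_v-x_{uv}(2a_u-1)
&\geq\xi(2x_{uv}+2\delta_u-1)-x_{uv}(2\xi+2\delta_u-1)\\
&=(x_{uv}-\xi)(1-2\delta_u)\geq0 .
\end{align*}
Summing over these $v$ proves equation~\eqref{eq:goal}.

Suppose next that $r$ and $s$ are both bad. Every pair in $T$ other
than $\{r,s\}$ lies in $T\setminus\{r\}$ or in $T\setminus\{s\}$.
Hence the other $m-1\geq2$ points of $T$ are central. Let
$\tau:=\xi+\delta_r+\delta_s$. Each central $v$ has
$\tau\leq t_v\leq1$. Since $(1-\tau)(1-2\xi)\geq0$,
\[
c_v\geq\xi(2\tau-1)\geq\xi+\tau-1 .
\]
On the other hand,
$\beta_r^++\beta_s^+\leq(2a_r-1)+(2a_s-1)=2(\xi+\tau-1)$. Two central
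points thus suffice for equation~\eqref{eq:goal}.

\medskip
It remains to prove equation~\eqref{eq:key2}. The set $U$ of bad
points has one or two elements. Each $u\in U$ satisfies
$\beta_u^+\leq4\xi\delta_u$. In Case~1 this follows from
equation~\eqref{eq:case1}. In Case~2 it follows from
$\beta_u^+\leq2\xi+2\delta_u-1$ and $(1-2\xi)(1-2\delta_u)\geq0$.

Since a bad point exists, every $v\in T$ has a neighbor in $T$, and so
$t_v>1/2$. Since $|T|\geq4$, we may apply equation~\eqref{eq:budget}
with some $w\notin U\cup\{v\}$. This gives
$1-a_v\geq\sum_{u\in U\setminus\{v\}}\delta_u$. Using also
$a_v\geq\xi$, we conclude that
\[
\sum_{v\in T}t_va_v(1-a_v)\geq\frac m2\,\xi\sum_{u\in U}\delta_u
\geq\frac m8\sum_{u\in U}\beta_u^+ .
\]

\subsection{Proof of Theorem~\ref{thm:round}}\label{prf:round}

Every tuple appears in the excess of exactly one chosen set, namely
the first one that meets it. Hence the excesses of the chosen sets add
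up to $\cost_p(\widehat\Pa)-\rho_p\lp_p(z)$. It suffices to show that
for every nonempty $R$,
\begin{equation}\label{eq:avg}
\sum_{u\in R}\ \sum_{C\ni u}z_C\,\ex_R\big(Y(u,C)\cap R\big)\leq0,
\end{equation}
since then the least excess is at most zero. We expand the left hand
side as a sum over the pairs $(u,S)$ with $u\in R$ and $S\subseteq R$.

Suppose that $u\in S$. Then $Y(u,C)$ always meets $S$. It contains $S$
with some probability $i\leq x(S)$, and $i=x(S)$ if $x(S)>1/2$. Thus
$1-i\leq2(1-x(S))$ in all cases. The expected cost
$\A(S)^p(1-i)+(1-\A(S))^p\,i$ is then at most $2\ell(S)$, and the pair
contributes at most zero.

We group the remaining pairs by $T=S\cup\{u\}$. Fix $T$, and write
$A_u:=\A(T\setminus\{u\})$ and $\ell_u:=\ell(T\setminus\{u\})$. The
contribution of $T$ is
\begin{multline}\label{eq:contrib}
\sum_{u\in T}\Big(A_u^p(t_u-i_u)+(1-A_u)^pi_u-\rho_pt_u\ell_u\Big)\\
=\sum_{u\in T}\Big(A_u^p\beta_u^++(1-A_u)^p\beta_u^-\Big)
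-(\rho_p-2)\sum_{u\in T}t_u\ell_u .
\end{multline}
For $p=1$ this is at most zero by equation~\eqref{eq:key1}.

Let $p=2$, and consider the term of $u$ in the first sum on the right.
If $\beta_u^+>0$, it is at most $\beta_u^+$. Otherwise it is at most
$\frac12\max(\beta_u^+,\beta_u^-)$, because both numbers are
nonpositive and $A_u^2+(1-A_u)^2\geq1/2$. In both cases it is at most
$\frac12\max(\beta_u^+,\beta_u^-)+\frac12\max(\beta_u^+,0)$. By
Lemma~\ref{lem:key}, the first sum is therefore at most
$\frac4m\sum_ut_ua_u(1-a_u)$. Finally,
\[
\ell_u=(A_u-a_u)^2+a_u(1-a_u)\geq a_u(1-a_u).
\]
Since $\rho_2-2=4/m$, the quantity~\eqref{eq:contrib} is again at most
zero.

\subsection{Proof of Lemma~\ref{lem:coarse}}\label{prf:coarse}

Call a tuple \emph{marked} if its affinity is at least $1/4$. Let $C$
be a relevant part with $n$ points, and let $v\in C$. Turning $v$ into
a singleton cannot improve $\Pa^*$. Hence the tuples $S$ with
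$v\in S\subseteq C$ have average affinity at least $1/2$, and so
\begin{equation}\label{eq:in}
\text{at least a third of the tuples $S$ with $v\in S\subseteq C$ are
marked.}
\end{equation}
Moreover, equation~\eqref{eq:f} implies that
\begin{equation}\label{eq:out}
\sum_{S\text{ marked},\ S\not\subseteq C}|S\cap C|\leq16\,m f(C).
\end{equation}

Let $\Gamma_n$ be the graph on $V$ in which two points are adjacent if
they lie together in at least $\frac16\binom{n-2}{m-2}$ marked tuples.
A point lying in $b$ marked tuples has degree at most
$6(m-1)b/\binom{n-2}{m-2}\leq6nb/\binom{n-1}{m-1}$. By
equation~\eqref{eq:out}, the sum of these numbers $b$ over the points
of $C$ is at most
\[
m\binom nm+16mf(C)\leq\frac{17}\eps\,n\binom{n-1}{m-1}.
\]
The average degree of the points of $C$ is thus at most $102n/\eps$.
Call a point \emph{light} if its degree is at most $\Lambda n$. By
Markov's inequality, all but at most $n/48$ points of $C$ are light.

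Fix $v\in C$. For $u\in C\setminus\{v\}$, consider the fraction of
marked tuples among the $\binom{n-2}{m-2}$ tuples of $C$ that contain
$u$ and $v$. By~\eqref{eq:in} its average over $u$ is at least $1/3$.
It is therefore at least $1/6$ for at least a fifth of the points $u$.
As $n\geq6$, the point $v$ is adjacent to at least $(n-1)/5\geq n/6$
points of $C$, and at least $n/7$ of these are light.

Choose $30$ light points of $C$ independently and uniformly. A given
$v\in C$ is adjacent to none of them with probability at most
$(6/7)^{30}<1/48$. So there is a set $U$ of at most $30$ light points
such that all but at most $n/48$ points of $C$ are adjacent to a point
of $U$. Let $H$ be the set of all light points adjacent to a point of
$U$, and let $B_0$ be the set of points adjacent to at least $n/8$
points of $H$. Since $|C\setminus H|\leq n/24$, we have
$C\subseteq B_0$.

The procedure lists $(n,B_0)$ for every $n$ with $2m\leq n\leq N$ and
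every set $U$ of at most $30$ light points of $\Gamma_n$. For each
such choice $|H|\leq30\Lambda n$, and hence
$|B_0|\leq|H|\Lambda n/(n/8)\leq240\Lambda^2n$.

\subsection{Proof of Lemma~\ref{lem:tight}}\label{prf:tight}

For a pair $(n,B_0)$ of Lemma~\ref{lem:coarse} with $|B_0|\geq n$, a
\emph{trial} is the following. Let $k:=\lceil72\log(4n)\rceil$, and
draw independent uniform $(m-1)$-subsets $J_1,\dots,J_k$ of $B_0$. Let
$B$ consist of the points $v$ such that $J_j\cup\{v\}$ is a marked
tuple for at least $k/12$ indices $j$. List $(n,B)$ if $|B|\geq n$.

Let $C\subseteq B_0$ be a relevant part with $n$ points. Since
$n\geq2m$, all the sets $J_j$ lie in $C$ with probability at least
$(n/(2|B_0|))^{mk}\geq(480\Lambda^2)^{-mk}$. We condition on this
event. The sets $J_j$ are then independent uniform $(m-1)$-subsets of
$C$. Let $\pi_v$ be the conditional probability that $J_1\cup\{v\}$ is
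a marked tuple.

For $v\in C$, statement~\eqref{eq:in} gives
$\pi_v\geq\frac13\cdot\frac{n-m+1}n\geq\frac16$. By Hoeffding's
inequality, $v\notin B$ with probability at most
$e^{-k/72}\leq1/(4n)$. Thus $C\subseteq B$ with probability at least
$3/4$.

A point $v\notin C$ lies in $B$ with probability at most $12\pi_v$.
The number of marked tuples with exactly $m-1$ points in $C$ is
$\binom n{m-1}\sum_{v\notin C}\pi_v$. By equation~\eqref{eq:out} it is
at most $16mf(C)/(m-1)\leq24f(C)$. Markov's inequality now shows that,
with probability at least $3/4$,
\begin{equation}\label{eq:h}
|B\setminus C|\binom n{m-1}\leq1152f(C).
\end{equation}

Suppose that $C\subseteq B$ and that equation~\eqref{eq:h} holds.
Since $C$ is relevant, $h\leq\frac{1152}\eps\cdot\frac{n-m+1}m$.
Therefore $hm\leq\kappa n$, and
\[
\binom{n+h}{m-1}\leq\Big(1+\frac h{n-m+2}\Big)^{m-1}\binom n{m-1}
\leq e^{1152/\eps}\binom n{m-1}.
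\]
Together with equation~\eqref{eq:h}, this gives
equation~\eqref{eq:tight}.

A trial thus succeeds for $C$ with unconditional probability at least
$\pi:=\frac12(480\Lambda^2)^{-mk}$, and
$1/\pi=N^{O(m\log(2/\eps))}$. We run $\lceil2N/\pi\rceil$ trials for
each pair $(n,B_0)$. The probability that some relevant part is missed
is at most $Ne^{-2N}\leq e^{-N}$.

\subsection{Proof of Proposition~\ref{prop:sep}}\label{prf:sep}

The proof adapts two ideas from approximation schemes for dense
instances: enumeration over a low-rank approximation~\cite{FK}, and
gradual replacement of the unknown optimum by greedy
choices~\cite{GGR}. Here the errors must be proportional to $f(C)$,
with constants independent of $m$. Let
\[
k:=\lceil676\,\kappa^2m/\eps^2\rceil,\qquad
L:=\lceil4\kappa^2/\eps\rceil .
\]

\subsubsection*{The Procedure}
We first test the inequality $g(Y)>q(Y)$ on all sets with fewer than
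$2m$ points and on all listed sets $B$. We then treat each listed pair
$(n,B)$ as follows.

Let $M:=\binom{|B|}{m-1}$. Form the $|B|\times M$ matrix $\mathbf E$,
indexed by the points $v$ and the $(m-1)$-subsets $J$ of $B$, with
entries
\[
E_{vJ}:=\begin{cases}2\big(1-\A(J\cup\{v\})\big),&v\notin J;\\
1,&v\in J.\end{cases}
\]
We construct a set $\mathrm G$ of at most $8^k$ vectors such that
\begin{equation}\label{eq:net}
\min_{\boldsymbol\gamma\in\mathrm G}
\|\mathbf E\boldsymbol\psi-\boldsymbol\gamma\|_2
\leq3\normF{\mathbf E}\sqrt{M/k}
\qquad\text{for all }\boldsymbol\psi\in[0,1]^M .
\end{equation}
Let $\mathbf u_1,\mathbf u_2,\dots$ be orthonormal eigenvectors of
$\mathbf E\mathbf E'$ in decreasing order of the eigenvalues. Put
$r:=\normF{\mathbf E}\sqrt M$ and write
$\mathbf E\boldsymbol\psi=\sum_jb_j\mathbf u_j$. The singular value
decomposition and the Cauchy--Schwarz inequality give
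$\sum_j|b_j|\leq r$. The singular values after the $k$th are at most
$\normF{\mathbf E}/\sqrt k$, so dropping the terms with $j>k$ causes
an error of at most $r/\sqrt k$. Rounding the other coefficients
toward zero, to multiples of $r/k$, causes a further error of at most
$r/\sqrt k$. The result is specified by a vector in $\mathbb Z^k$ of
$\ell_1$ norm at most $k$, and there are at most
$2^k\binom{2k}k\leq8^k$ such vectors. The remaining $r/\sqrt k$ in
equation~\eqref{eq:net}, where $r\geq1$, lets us work in finite
precision and take $\mathrm G$ rational.

For $\boldsymbol\gamma\in\mathrm G$, let $Y_{\boldsymbol\gamma}$ be a
set of $n$ points of $B$ with the smallest values of $\gamma_v+q_v$.
Define
\[
\Psi(\mathbf y):=\sum_{S\subseteq B}(2\A(S)-1)\prod_{v\in S}y_v
-\sum_{v\in B}q_vy_v,\qquad\mathbf y\in[0,1]^B,
\]
so that $\Psi(\one_Y)=g(Y)-q(Y)$. We evaluate $\Psi$ at all points
\begin{equation}\label{eq:averages}
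\frac1L\sum_{j=0}^{L-1}\one_{Y_{\boldsymbol\gamma_j}},\qquad
\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_{L-1}\in\mathrm G .
\end{equation}
There are at most $8^{kL}\leq2^{c(\eps)m}$ of them, so the procedure
is efficient. Suppose that one of the values is positive. Since $\Psi$
is affine in each coordinate, we can move the coordinates one at a
time to $0$ or $1$ without decreasing it. This gives a set $Y$ with
$g(Y)>q(Y)$. If no such set is found at any stage, we make the report
stated in the proposition.

\subsubsection*{Correctness}
Suppose that $C\in\Pa^*$ has $g(C)>q(C)+\eps f(C)$. We show that the
procedure finds a set. This is clear if $|C|<2m$. Otherwise
$\eps f(C)<g(C)\leq\binom{|C|}m$, so $C$ is relevant. Let $(n,B)$ be
its pair from Lemma~\ref{lem:tight}, and write $f=f(C)$. If $h=0$,
then $C=B$ is tested. So we assume that $h\geq1$.

At most $hM$ tuples of $B$ meet $B\setminus C$. By
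equations~\eqref{eq:f} and~\eqref{eq:tight},
\begin{equation}\label{eq:frob}
\normF{\mathbf E}^2=(m-1)M+4m\sum_{S\subseteq B}(1-\A(S))^2
\leq mM+4m(f+hM)\leq9m\kappa f .
\end{equation}
Let $\psi_J(\mathbf y):=\prod_{v\in J}y_v$. The definition of
$\mathbf E$ gives
\begin{equation}\label{eq:grad}
\nabla\Psi(\mathbf y)=\Big(\sum_J\psi_J(\mathbf y)\Big)\one_B
-\mathbf E\boldsymbol\psi(\mathbf y)-\mathbf q,
\end{equation}
where $\mathbf q$ is restricted to $B$. On $[0,1]^B$, all second
partial derivatives of $\Psi$ are at most
$\binom{|B|-2}{m-2}\leq mM/n$ in absolute value.

Let $\mathbf y_0:=\one_C$. For $j=0,\dots,L-1$, choose
$\boldsymbol\gamma_j\in\mathrm G$ nearest to
$\mathbf E\boldsymbol\psi(\mathbf y_j)$ and set
\[
\mathbf w_j:=\one_{Y_{\boldsymbol\gamma_j}}-\one_C,\qquad
\mathbf y_{j+1}:=\mathbf y_j+\mathbf w_j/L .
\]
Each $\mathbf y_j$ is a convex combination of indicator vectors, so it
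lies in $[0,1]^B$. The last one, $\mathbf y_L$, is among the
points~\eqref{eq:averages}.

Both $C$ and $Y_{\boldsymbol\gamma_j}$ omit exactly $h$ points of $B$.
Hence $\mathbf w_j$ has sum zero and at most $2h$ nonzero entries,
each equal to $\pm1$. The choice of $Y_{\boldsymbol\gamma_j}$ gives
$\langle\boldsymbol\gamma_j+\mathbf q,\mathbf w_j\rangle\leq0$.
Equations~\eqref{eq:grad}, \eqref{eq:net}, \eqref{eq:frob}
and~\eqref{eq:tight} now yield
\[
\langle\nabla\Psi(\mathbf y_j),\mathbf w_j\rangle
\geq-3\normF{\mathbf E}\sqrt{2hM/k}
\geq-13\,\kappa f\sqrt{m/k}\geq-\eps f/2 .
\]
The second order term of Taylor's formula for this step is at most
\[
\frac12\Big(\frac{2h}L\Big)^2\frac{mM}n\leq\frac{2\kappa^2f}{L^2}
\leq\frac{\eps f}{2L}
\]
in absolute value, again by equation~\eqref{eq:tight}. Thus
$\Psi(\mathbf y_{j+1})\geq\Psi(\mathbf y_j)-\eps f/L$. Summing over
$j$, we get $\Psi(\mathbf y_L)\geq g(C)-q(C)-\eps f>0$, as required.

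\subsection{Proofs of Theorems~\ref{thm:lp} and~\ref{thm:main}}
\label{prf:lp}

We use the ellipsoid method~\cite{GLS} with approximate separation, as
in~\cite{KK}. We compute the list of Lemma~\ref{lem:tight} once and
assume that it has the stated property. Let
$g^*:=\sum_{C\in\Pa^*}g(C)$. A \emph{packing} is a family of weights
$z_Y\geq0$ with $\sum_{Y\ni v}z_Y\leq1$ for all $v$. Its gain is
$\sum_Yz_Yg(Y)$.

For a rational number $t$, we run the ellipsoid method on the system
\[
\mathbf q\geq0,\qquad q(V)\leq t,\qquad
q(Y)\geq g(Y)\quad(Y\subseteq V).
\]
We check the first two conditions directly, and the last one by
Proposition~\ref{prop:sep}. After polynomially many queries, one of
two things happens.

\begin{enumerate}
\item No violated inequality is found at some query $\mathbf q$. We
then stop. Summing the conclusion of Proposition~\ref{prop:sep} over
$\Pa^*$ gives $g^*\leq t+\eps\opt_2$.
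\item Every query is cut off, and the system is declared infeasible.
The run is then also a valid run for the system in which $Y$ ranges
only over the sets that were found, so that system is infeasible. By
linear programming duality, some packing supported on these sets has
gain greater than $t$. We compute it by solving this smaller linear
program.
\end{enumerate}

Let $\Delta$ be the least common denominator of the affinities. Since
$\opt_2>0$, we have $\opt_2\geq\Delta^{-2}$. We maintain an interval
$[t_0,t_1]$ such that we have a packing of gain greater than $t_0$ and
$g^*\leq t_1+\eps\opt_2$. Initially $t_0=-1$ and $t_1=\binom Nm$. We
bisect until $t_1-t_0\leq\eps\Delta^{-2}$. The final packing has gain
at least $g^*-2\eps\opt_2$. Adding singletons, whose gain is zero,
turns it into a fractional partition $z$. By equations~\eqref{eq:gain}
and~\eqref{eq:lpgain},
\[
\lp_p(z)\leq\opt_p+2\eps\opt_2\leq(1+2\eps)\opt_p .
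\]
This proves Theorem~\ref{thm:lp}.

We turn to Theorem~\ref{thm:main}. If $\opt_2=0$, then $\A$ is a
perfect tensor, and Step~\ref{st:zero} returns a partition of cost
zero. Otherwise Theorems~\ref{thm:round} and~\ref{thm:lp} give
$\cost_p(\widehat\Pa)\leq\rho_p(1+\eps/4)\opt_p\leq(\rho_p+\eps)\opt_p$,
because $\rho_p<4$. The rounding has at most $N$ rounds, and each
round evaluates at most $N$ excesses for each nonzero weight of $z$.
It is therefore efficient as well.

\subsection{Proof of Theorem~\ref{thm:hard}}\label{prf:hard}

Let $H$ be a simple graph with $\nu$ vertices and maximum degree at
most $m$. For each vertex $a$, let $S_a$ consist of the edges at $a$,
padded to size $m$ with new elements used nowhere else. Let $V$ be the
union of these sets. Two of them share one element if their vertices
are adjacent, and are disjoint otherwise. Let $\A$ equal $1$ on the
tuples $S_a$ and $0$ elsewhere.

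A set of fewer than $m$ points has gain zero. A set of $m$ points has
gain $1$ if it is some $S_a$, and gain $-1$ otherwise. Two tuples in a
set of $m+1$ points share $m-1\geq2$ points, so such a set contains at
most one $S_a$. By averaging over the subsets of size $m+1$, at most a
fraction $1/(m+1)$ of the tuples in any set of more than $m$ points
have affinity $1$. Such sets have negative gain.

Given a partition $\Pa$, let $I:=\{a:S_a\in\Pa\}$. This is an
independent set of $H$, and equation~\eqref{eq:gain} gives
$\cost_p(\Pa)\geq\nu-|I|$. Thus $\Pa$ yields a vertex cover of size at
most $\cost_p(\Pa)$. Conversely, for any independent set $I$, the
tuples $S_a$ with $a\in I$, completed by singletons, form a partition
of cost $\nu-|I|$. For fixed $m$ this is an approximation-preserving
polynomial-time reduction from vertex cover, and the first assertion
follows from~\cite{AKS}.

For the second assertion, let $H$ be the complete graph on $m+1$
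vertices, so that $\opt_p=m$. Every element of $V$ lies in exactly two
sets $S_a$. Giving each of them weight $1/2$ defines a fractional
partition, whose value is $(m+1)/2$.

\subsection{Proof of Proposition~\ref{prop:pert}}\label{prf:pert}

Write $\eta:=\cost_1(\widetilde\Pa)$. By the triangle inequality, the
perfect tensors of $\widehat\Pa$ and $\widetilde\Pa$ differ on at most
$4\eta\leq\frac18\binom nm$ tuples.

Let $N_k:=|\widetilde C_k|$, and let $\lambda_k\leq1/8$ be the
fraction of the tuples of $\widetilde C_k$ that are cut by
$\widehat\Pa$. Let $Y_k$ be a largest intersection of $\widetilde C_k$
with a part of $\widehat\Pa$, and let $b_k:=N_k-|Y_k|$. If the parts
of $\widehat\Pa$ contain fractions $\theta_j$ of $\widetilde C_k$,
then
\[
1-\lambda_k\leq\sum_j\theta_j^m\leq(1-b_k/N_k)^{m-1}
\leq e^{-(m-1)b_k/N_k}.
\]
Since $-\log(1-\lambda_k)\leq\frac87\lambda_k$ and $m\geq3$, we get
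$b_k\leq2\lambda_kN_k/m$. Equivalently,
\begin{equation}\label{eq:bk}
b_k\binom{N_k-1}{m-1}\leq2\lambda_k\binom{N_k}m .
\end{equation}
The left hand side bounds the number of tuples of $\widetilde C_k$
that are not contained in $Y_k$. Hence
$\binom{|Y_k|}m\geq\frac34\binom nm$.

Suppose that $Y_k$ and $Y_l$ lie in the same part of $\widehat\Pa$,
where $k\neq l$ and $|Y_k|\leq|Y_l|$. The two perfect tensors then
differ on at least
$|Y_l|\binom{|Y_k|}{m-1}\geq\binom{|Y_k|}m\geq\frac34\binom nm$
tuples, which is impossible. So the sets $Y_k$ lie in distinct parts,
and $\err(\widehat\Pa)\leq\sum_kb_k$. We conclude by summing
equation~\eqref{eq:bk} over $k$ and using
$\sum_k\lambda_k\binom{N_k}m\leq4\eta$.

\subsection{Proof of Corollary~\ref{cor:hlm}}\label{prf:hlm}

By Markov's inequality, a tuple drawn from a single measure has
$c_{\rm pol}>\sigma$ with probability at most $\alpha$. Any other
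tuple has $c_{\rm pol}\leq\sigma$ with probability at most
$e^2\alpha$. The random variable $\cost_1(\widetilde\Pa)/\binom Nm$
thus has mean at most $e^2\alpha$. Changing one data point changes it
by at most $m/N$. As in~\cite{CL}, we apply McDiarmid's
inequality~\cite{McD}. It gives
$\cost_1(\widetilde\Pa)\leq9\alpha\binom Nm$ with probability at least
$1-e^{-2N\alpha^2/m^2}$.

Let $n:=\min_kN_k$. Since $n\geq m^2$, we have $n/(n-m+1)\leq1+1/m$,
and therefore
\[
\binom Nm\leq e\Big(\frac K{\eps_1}\Big)^m\binom nm,\qquad
\binom{N-1}{m-1}\leq e\Big(\frac K{\eps_1}\Big)^{m-1}\binom{n-1}{m-1}.
\]
As $9e/800<1/32$, the first bound verifies the hypothesis of
Proposition~\ref{prop:pert}. By Theorem~\ref{thm:main},
$\cost_1(\widehat\Pa)\leq3\opt_1$ except with probability $e^{-N}$.
The proposition and the second bound then give
\[
\err(\widehat\Pa)\leq72\,\alpha\,\frac Nm\,
\binom{N-1}{m-1}\Big/\binom{n-1}{m-1}
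\leq\frac{200\,\alpha N}m\Big(\frac K{\eps_1}\Big)^{m-1}.
\]

\begin{thebibliography}{99}\small

\bibitem{Agarwal} S.~Agarwal, J.~Lim, L.~Zelnik-Manor, P.~Perona,
D.~Kriegman and S.~Belongie. Beyond pairwise clustering. In
\emph{CVPR}, 2005.

\bibitem{Ahn} K.~Ahn, K.~Lee and C.~Suh. Hypergraph spectral
clustering in the weighted stochastic block model. \emph{IEEE J. Sel.
Top. Signal Process.}, 12, 2018.

\bibitem{ACN} N.~Ailon, M.~Charikar and A.~Newman. Aggregating
inconsistent information: ranking and clustering. \emph{J. ACM}, 55,
2008.

\bibitem{Alaluusua} K.~Alaluusua, K.~Avrachenkov, B.~R.~Vinay Kumar
and L.~Leskel\"a. Consistent line clustering using geometric
hypergraphs. arXiv:2505.24868, 2025.

\bibitem{AVB} I.~Amburg, N.~Veldt and A.~R.~Benson. Clustering in
graphs and hypergraphs with categorical edge labels. In \emph{The Web
Conference}, 2020.

\bibitem{AKS} P.~Austrin, S.~Khot and M.~Safra. Inapproximability of
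vertex cover and independent set in bounded degree graphs.
\emph{Theory of Computing}, 7, 2011.

\bibitem{BBC} N.~Bansal, A.~Blum and S.~Chawla. Correlation
clustering. \emph{Machine Learning}, 56, 2004.

\bibitem{Cao} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman and
L.~Vogl. Understanding the cluster LP for correlation clustering. In
\emph{STOC}, 2024. arXiv:2404.17509.

\bibitem{Cao2} N.~Cao et al. Solving the correlation cluster LP in
sublinear time. In \emph{STOC}, 2025.

\bibitem{CGW} M.~Charikar, V.~Guruswami and A.~Wirth. Clustering with
qualitative information. \emph{J. Comput. System Sci.}, 71, 2005.

\bibitem{CL} G.~Chen and G.~Lerman. Foundations of a multi-way
spectral clustering framework for hybrid linear modeling. \emph{Found.
Comput. Math.}, 9, 2009. arXiv:0810.3724.

\bibitem{CLN} V.~Cohen-Addad, E.~Lee and A.~Newman. Correlation
clustering with Sherali--Adams. In \emph{FOCS}, 2022.

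\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices
and applications. \emph{Combinatorica}, 19, 1999.

\bibitem{Fukunaga} T.~Fukunaga. LP-based pivoting algorithm for
higher-order correlation clustering. \emph{J. Comb. Optim.}, 37, 2019.

\bibitem{GD} D.~Ghoshdastidar and A.~Dukkipati. Uniform hypergraph
partitioning: provable tensor methods and sampling techniques.
\emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{GVW} D.~F.~Gleich, N.~Veldt and A.~Wirth. Correlation
clustering generalized. In \emph{ISAAC}, 2018. arXiv:1809.09493.

\bibitem{GGR} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing
and its connection to learning and approximation. \emph{J. ACM}, 45,
1998.

\bibitem{Govindu} V.~M.~Govindu. A tensor decomposition for geometric
grouping and segmentation. In \emph{CVPR}, 2005.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer,
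1988.

\bibitem{KK} N.~Karmarkar and R.~M.~Karp. An efficient approximation
scheme for the one-dimensional bin-packing problem. In \emph{FOCS},
1982.

\bibitem{Kim} S.~Kim, S.~Nowozin, P.~Kohli and C.~D.~Yoo. Higher-order
correlation clustering for image segmentation. In \emph{NIPS}, 2011.

\bibitem{LDPM} P.~Li, H.~Dau, G.~J.~Puleo and O.~Milenkovic. Motif
clustering and overlapping clustering for social network analysis. In
\emph{INFOCOM}, 2017.

\bibitem{LPM} P.~Li, G.~J.~Puleo and O.~Milenkovic. Motif and
hypergraph correlation clustering. \emph{IEEE Trans. Inform. Theory},
66, 2020. arXiv:1811.02089.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, 1989.

\bibitem{Shashua} A.~Shashua, R.~Zass and T.~Hazan. Multi-way
clustering using super-symmetric non-negative tensor factorization. In
\emph{ECCV}, 2006.

\bibitem{vZW} A.~van Zuylen and D.~P.~Williamson. Deterministic
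pivoting algorithms for constrained ranking and clustering problems.
\emph{Math. Oper. Res.}, 34, 2009.

\bibitem{Veldt} N.~Veldt. Optimal LP rounding and linear-time
approximation algorithms for clustering edge-colored hypergraphs. In
\emph{ICML}, 2023.

\bibitem{VWG} N.~Veldt, A.~Wirth and D.~F.~Gleich. Parameterized
correlation clustering in hypergraphs and bipartite graphs. In
\emph{KDD}, 2020.

\end{thebibliography}
\end{document}
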